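# A Short Convergence Proof for Differentially Private Federated Learning with Drift Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the convergence theorem of Chang, Seif and Tandon for differentially private SCAFFOLD with convex losses, user and data sampling, and time-varying noise. We give a one-page proof in which a single second-moment estimate controls both the server update and the user-drift. The proof needs no recursion over local iterations, and it gives smaller constants for a wider range of learning rates. We also show that one factor in the published bound is incorrect when very many users participate and the privacy noise is negligible. We prove the corrected bound for all parameters. We prove the bound as printed under a condition on the number of participants that cannot be relaxed by more than an absolute constant.**

***Index Terms*—Federated learning, Differential Privacy, SCAFFOLD, Convex Optimization.**

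## I. Introduction

In federated learning (FL), users train a common model by taking gradient steps on their own data and periodically reporting to a parameter server (PS). Heterogeneous data pull the local models apart, and SCAFFOLD [2] counters this user-drift with control variates. Chang, Seif and Tandon [1] obtain differential privacy (DP) by perturbing each local gradient, with a noise level that may depend on the user, the round and the local iteration. Their main result, [1, Theorem 3], bounds the resulting optimization error.

The standard route to such a bound is that of [2, Appendix E.1]. Three lemmas bound the variance of the server update, the lag of the control variates, and the drift, the last by a recursion over local iterations. A fourth lemma combines them in a Lyapunov function. Noble et al. [3] adapt this argument to constant DP noise. According to the outline in [1], the proof there follows the same route; we have not consulted its separate full version.

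The work closest to ours is that of Dai and Yan [5]. They track the actual control variates rather than their means, and they retain a squared-gradient term in a three-point inequality [5, Lemma 3], a device familiar from SAGA [4]. We use both ideas. However, their SCAFFOLD theorem needs a $\mu$-strongly convex objective and a local learning rate that vanishes with $\mu$. At a fixed learning rate, its noise term also does not decrease with the number of participants. Tovmasyan et al. [6] give sharp rates for a different control variate rule, and treat user sampling only with exact gradients. Neither result implies the bound in [1].

**Main Contributions:** We bound every error term using the gradients at the points where the algorithm evaluates them, and never compare these with gradients at the global model. The server update and the drift then become the same random sum, taken over $S$ users and over one user respectively, so one estimate covers both. This removes the drift recursion, the bookkeeping of stale iterates, and the tuning of a Lyapunov function. The only optimization result we cite is the textbook inequality (4). Separately, we give a counterexample to [1, Theorem 3] as printed, which shows that our correction has the right order. The privacy guarantees of [1] are not our subject.

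## II. System Model & Problem Statement

There are $K$ users with convex, $L$-smooth losses $f_k:\mathbb R^d\to\mathbb R$, and $f=\frac1K\sum_k f_k$ has a minimizer $\mathbf w^*$. In round $r=1,\dots,R$, the PS draws a uniformly random set $\mathcal S^{(r)}$ of $S=pK$ users, independently of the past. Each sampled user starts from $\mathbf w_{k,0}^{(r)}=\mathbf w^{(r-1)}$ and, for $t=1,\dots,\tau$, computes

$$\mathbf w_{k,t}^{(r)}=\mathbf w_{k,t-1}^{(r)}-\eta_\ell\big(\tilde{\mathbf g}_{k,t}^{(r)}-\mathbf c_k^{(r-1)}+\mathbf c^{(r-1)}\big).\tag{1}$$

It then sets

$$\mathbf c_k^{(r)}=\mathbf c_k^{(r-1)}-\mathbf c^{(r-1)}+\frac{\mathbf w_{k,0}^{(r)}-\mathbf w_{k,\tau}^{(r)}}{\tau\eta_\ell}=\frac1\tau\sum_{t=1}^\tau\tilde{\mathbf g}_{k,t}^{(r)}.\tag{2}$$

The other users keep their control variates. The PS maintains $\mathbf c^{(r)}=\frac1K\sum_k\mathbf c_k^{(r)}$ for all $r\ge0$, and sets

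$$\mathbf w^{(r)}=\mathbf w^{(r-1)}+\frac{\eta_g}{S}\sum_{k\in\mathcal S^{(r)}}\big(\mathbf w_{k,\tau}^{(r)}-\mathbf w^{(r-1)}\big).\tag{3}$$

Algorithm 1 of [1] takes $\mathbf c_k^{(0)}=\mathbf 0$. We allow any fixed initialization, and treat random ones at the end of Appendix A.

The perturbed gradient is $\tilde{\mathbf g}_{k,t}^{(r)}=\mathbf g_k(\mathbf w_{k,t-1}^{(r)})+\mathbf n_{k,t}^{(r)}$. Here $\mathbf g_k$ is an unbiased mini-batch gradient with variance at most $\sigma^2/B$, and the privacy noise $\mathbf n_{k,t}^{(r)}$ has mean zero. All mini-batches and privacy noises are drawn independently.

We write $(\tilde\sigma_{k,t}^{(r)})^2=\mathbb E\|\mathbf n_{k,t}^{(r)}\|^2$. This symbol is left undefined in [1]. It must denote the total variance rather than the variance per coordinate, since for $f_k(\mathbf w)=L\|\mathbf w\|^2/2$ the error caused by the noise grows linearly in $d$.

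Let $\eta=\tau\eta_g\eta_\ell>0$ be the effective learning rate, and define

$$\Delta_R=\frac1R\sum_{r=1}^R\mathbb E f(\mathbf w^{(r-1)})-f(\mathbf w^*),\qquad D_0=\|\mathbf w^{(0)}-\mathbf w^*\|,$$

$$\mathcal C_0=\frac1K\sum_k\|\mathbf c_k^{(0)}-\nabla f_k(\mathbf w^*)\|^2,\qquad v=\frac1{RK\tau}\sum_{r,k,t}(\tilde\sigma_{k,t}^{(r)})^2 .$$

We use one standard fact [11, Theorem 2.1.5]. If $\phi$ is convex and $L$-smooth on $\mathbb R^d$, then for all $\mathbf a,\mathbf b$,

$$\frac{\|\nabla\phi(\mathbf a)-\nabla\phi(\mathbf b)\|^2}{2L}\le\phi(\mathbf a)-\phi(\mathbf b)-\langle\nabla\phi(\mathbf b),\mathbf a-\mathbf b\rangle\le\frac L2\|\mathbf a-\mathbf b\|^2.\tag{4}$$

In this notation, [1, Theorem 3] asserts that for $\eta_g\ge1$ and $\eta\le1/(81L)$,

$$\Delta_R\le\frac{D_0^2}{\eta R}+\frac{11\eta K\mathcal C_0}{SR}+\frac{15\eta\sigma^2}{\tau SB}\Big(1+\frac{\tau}{\eta_g^2}\Big)+\frac{16\eta K}{S}\,v+T,\tag{5}$$

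where

$$T=\frac{\eta}{25\eta_g^2S\tau^3R}\sum_{r,t}\sum_{i=0}^{t-1}\Big(1+\frac1{\tau-1}\Big)^i\sum_k(\tilde\sigma_{k,t-i}^{(r)})^2\ \ge 0 .$$

## III. Main Results & Discussions

We first state the convergence bound and compare it with (5). We then show why (5) needs a correction.

### A. Convergence Analysis

**Theorem 1.** *Let $\eta_g\ge1$ and $\eta\le1/(10L)$, and put $\rho=\frac1S+\frac{L\eta}{\eta_g^2}$. For every $S,B,\tau,R$ and every noise schedule,*

$$\Delta_R\le\underbrace{\frac{D_0^2}{2\eta R}+\frac{3\eta\rho K\mathcal C_0}{2SR}+\frac{9\eta\rho\,\sigma^2}{2\tau B}}_{\text{non-private terms}}+\underbrace{\frac{9\eta\rho\,v}{2\tau}}_{\text{cost of privacy}}.\tag{6}$$

*If $\tau=1$, the same holds with $\rho=1/S$.*

The complete proof is in Appendix A. Its idea is that each round gains a multiple $\eta/L$ of the mean squared gradient at the local iterates. The server update, the drift and the control variates together cost at most $9.9\eta^2$ times the same quantity, so it can be discarded without ever being estimated.

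**Corollary 1.** *Let $\eta_g\ge1$ and $\eta\le1/(81L)$.*

*(a) Inequality (5) always holds if $1+\tau/\eta_g^2$ is replaced by $1+L\eta S/\eta_g^2$, and hence also if it is replaced by $1+S/\eta_g^2$.*

*(b) Inequality (5) holds as printed under any one of the conditions*

$$L\eta S\le2(\tau+\eta_g^2),\qquad v\ge\frac{\sigma^2}{198\,\tau B},\qquad\tau=1 .$$

*In both parts, $T$ may be deleted.*

*Proof.* Since $\rho\le1.1$, the first two terms of (6) are at most those of (5), and the last is at most $5\eta v$. The third term equals

$$\frac{9\eta\sigma^2}{2\tau SB}\Big(1+\frac{L\eta S}{\eta_g^2}\Big),$$

which gives (a). Under the first condition in (b), the bracket is at most $3(1+\tau/\eta_g^2)$, and $27/2<15$. Under the second, the summand $L\eta S/\eta_g^2$ contributes at most $\eta\sigma^2/(18\tau B)\le11\eta v$, and $5\eta v+11\eta v\le16\eta Kv/S$. Under the third, that summand is absent. ∎

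The first condition holds whenever $S\le162(\tau+\eta_g^2)$, and the numerical examples in [1] have $S=8$. The factor $1+S/\eta_g^2$ is the one that appears in [2], so the $\tau$ in (5) may be a misprint for $S$.

The noise schedule enters (6) only through its mean $v$. Constant noise and both decaying schemes of [1] are therefore covered by one statement.

**Corollary 2.** *Let $\eta_g\ge 1$ and*

$$A=3\Big(\frac1S+\frac1{10\eta_g^2}\Big)\Big(\frac{K\mathcal C_0}{SR}+\frac3\tau\Big(\frac{\sigma^2}B+v\Big)\Big).$$

*If $A,D_0>0$, then $\eta=\min\{1/(10L),\,D_0/\sqrt{AR}\}$ gives $\Delta_R\le 5LD_0^2/R+D_0\sqrt{A/R}$.*

*Proof.* By (6), $\Delta_R\le D_0^2/(2\eta R)+\eta A/2$. Substitute the value of $\eta$. ∎

### B. Necessity of the Correction

Consider the following instance. Take $d=1$, $S=K$, no privacy noise, and zero initial model and control variates. Let

$$\phi(w)=\begin{cases}Lw^2/2,&w\ge0,\\ Lw^2/4,&w<0.\end{cases}$$

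Every user holds two data points, with losses $\phi(w)+\sigma w$ and $\phi(w)-\sigma w$ for some $\sigma>0$, and $B=1$. Then $f_k=\phi$ and $D_0=\mathcal C_0=v=T=0$. The right side of (5) equals $15\eta\sigma^2(\tau+\eta_g^2)/(\tau S\eta_g^2)$.

**Theorem 2.** *Let $\tau\ge2$, $\eta_g\ge1$ and $\eta\le1/(81L)$. On this instance, for every $S$ and all sufficiently large $R$,*

$$\Delta_R\ge\frac{L\eta^2\sigma^2}{1024\,\tau\eta_g^2}.$$

*In particular, (5) fails if $L\eta S>15360(\tau+\eta_g^2)$.*

The proof is in Appendix B, and Theorem 1 does not depend on it. Theorem 2 shows that the term $L\eta/\eta_g^2$ in $\rho$ and the first condition of Corollary 1(b) are sharp up to absolute constants. We do not determine the best constant in that condition.

The cause is a bias from noisy local steps that averaging over users does not remove. Asymmetric quadratics were used to exhibit this bias for local SGD in [7], [8], and for another SCAFFOLD variant in [6]. The stationary bias of SCAFFOLD is studied in [9], [10]. We apply this known construction to (5).

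## IV. Conclusion

We proved the convergence of DP SCAFFOLD for convex losses from one second-moment estimate and one telescoping sum. The resulting bound depends on the privacy noise only through its mean variance. It recovers the theorem of [1] with better constants, apart from one factor that we showed must be changed.

## Appendix A: Proof of Theorem 1

**Setup.** Translate so that $\mathbf w^*=\mathbf 0$. Subtract from each $f_k$ its tangent plane at $\mathbf 0$, and subtract the slope of that plane from user $k$'s gradient estimates and control variates. The slopes sum to zero, so the iterates, $\Delta_R$ and $\mathcal C_0$ do not change. We may therefore assume $f_k(\mathbf 0)=0$ and $\nabla f_k(\mathbf 0)=\mathbf 0$.

As in [2], imagine that all $K$ users run (1), and that $\mathcal S^{(r)}$ is drawn afterwards, independently, to select the runs that count. Fix a round $r$ and write

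$$\mathbf x=\mathbf w^{(r-1)},\quad\mathbf h_{k,t}=\nabla f_k(\mathbf w_{k,t-1}^{(r)}),\quad\boldsymbol\xi_{k,t}=\tilde{\mathbf g}_{k,t}^{(r)}-\mathbf h_{k,t},\quad\mathbf z_k=\mathbf c^{(r-1)}-\mathbf c_k^{(r-1)}.$$

The $\boldsymbol\xi_{k,t}$ are martingale differences, hence pairwise orthogonal in $L^2$, and $\sum_k\mathbf z_k=\mathbf 0$. Put

$$G_r=\frac1{K\tau}\sum_{k,t}\mathbb E\|\mathbf h_{k,t}\|^2,\quad N_r=\frac1{K\tau^2}\sum_{k,t}\Big(\frac{\sigma^2}B+(\tilde\sigma_{k,t}^{(r)})^2\Big),\quad C_r=\frac1K\sum_k\mathbb E\|\mathbf c_k^{(r)}\|^2 .$$

These are finite because the gradients are Lipschitz, and $C_0=\mathcal C_0$.

**Step 1: One second-moment estimate.** For a set $\mathcal A$ of $m$ users and $0\le t\le\tau$, let

$$\mathbf U(\mathcal A,t)=\frac1{m\tau}\sum_{k\in\mathcal A}\sum_{s=1}^t(\mathbf h_{k,s}+\boldsymbol\xi_{k,s}+\mathbf z_k).$$

By (1) and (3),

$$\mathbf w^{(r)}=\mathbf x-\eta\,\mathbf U(\mathcal S^{(r)},\tau),\qquad\mathbf w_{k,t}^{(r)}=\mathbf x-\frac{\eta}{\eta_g}\mathbf U(\{k\},t).$$

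If $\mathcal A$ is uniformly random and independent of the runs, then

$$\mathbb E\|\mathbf U(\mathcal A,t)\|^2\le3\Big(G_r+\frac{N_r+C_{r-1}}m\Big).\tag{7}$$

To see this, split $\mathbf U$ into its three parts and use $\|\mathbf a+\mathbf b+\mathbf c\|^2\le3(\|\mathbf a\|^2+\|\mathbf b\|^2+\|\mathbf c\|^2)$.

- The $\mathbf h$ part has second moment at most $G_r$, by Cauchy–Schwarz.
- The $\boldsymbol\xi$ part has second moment at most $N_r/m$, by orthogonality.
- In the $\mathbf z$ part, all pairs of users are equally likely and $\sum_{j\ne k}\langle\mathbf z_j,\mathbf z_k\rangle=-\sum_k\|\mathbf z_k\|^2\le0$. Its second moment is thus at most $\frac1{mK}\sum_k\mathbb E\|\mathbf z_k\|^2$. This is at most $C_{r-1}/m$, since centering cannot increase a mean square.

**Step 2: One round.** Add the left inequality of (4) at $(\mathbf a,\mathbf b)=(\mathbf 0,\mathbf y)$ to the right inequality at $(\mathbf x,\mathbf y)$. This gives the three-point inequality of [5]:

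$$\langle\nabla f_k(\mathbf y),\mathbf x\rangle\ge f_k(\mathbf x)+\frac1{2L}\|\nabla f_k(\mathbf y)\|^2-\frac L2\|\mathbf x-\mathbf y\|^2.\tag{8}$$

Take $\mathbf y=\mathbf w_{k,t-1}^{(r)}$, average over $k$ and $t$, and bound the last term by (7) with $m=1$. Since the noise is conditionally centered and $\sum_k\mathbf z_k=\mathbf 0$,

$$\mathbb E\langle\mathbf U(\mathcal S^{(r)},\tau),\mathbf x\rangle=\frac1{K\tau}\sum_{k,t}\mathbb E\langle\mathbf h_{k,t},\mathbf x\rangle\ge\mathbb Ef(\mathbf x)+\frac{G_r}{2L}-\frac{3\eta\theta}2(G_r+N_r+C_{r-1}),$$

where $\theta=L\eta/\eta_g^2\le0.1$. If $\tau=1$, then $\mathbf y=\mathbf x$ and we may take $\theta=0$.

Now expand $\|\mathbf x-\eta\mathbf U(\mathcal S^{(r)},\tau)\|^2$ and use (7) with $m=S$. With $\rho=1/S+\theta$,

$$\mathbb E\|\mathbf w^{(r)}\|^2\le\mathbb E\|\mathbf x\|^2-2\eta\,\mathbb Ef(\mathbf x)+\Big(3\eta^2(1+\theta)-\frac\eta L\Big)G_r+3\eta^2\rho\,(N_r+C_{r-1}).\tag{9}$$

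**Step 3: Summation.** By (2), each control variate is replaced with probability $p$ by $\frac1\tau\sum_t(\mathbf h_{k,t}+\boldsymbol\xi_{k,t})$. Cauchy–Schwarz and orthogonality give $C_r\le(1-p)C_{r-1}+2p(G_r+N_r)$. Summing over $r$,

$$\sum_{r=1}^RC_{r-1}\le\frac{\mathcal C_0}p+2\sum_{r=1}^R(G_r+N_r).\tag{10}$$

Sum (9) over $r$ and insert (10). The coefficient of $\sum_rG_r$ is

$$3\eta^2(1+\theta+2\rho)-\eta/L\le9.9\eta^2-\eta/L\le0 .$$

Therefore

$$\mathbb E\|\mathbf w^{(R)}\|^2+2\eta R\,\Delta_R\le D_0^2+3\eta^2\rho\Big(\frac{\mathcal C_0}p+3\sum_{r=1}^RN_r\Big).\tag{11}$$

Since $\sum_rN_r=R(\sigma^2/B+v)/\tau$, dividing by $2\eta R$ gives (6). ∎

*Remark (random initialization).* By conditioning, Theorem 1 holds for a random start with $D_0^2$ and $\mathcal C_0$ replaced by their expectations. In [1], $\mathcal C_0$ is written with $\mathbb E[\mathbf c_k^{(0)}]$ in place of $\mathbf c_k^{(0)}$, which makes no difference for Algorithm 1 of [1]. That form is also valid whenever each $\mathbf c_k^{(0)}$ has variance at most $a=2\sigma^2/(\tau B)$. Indeed, $2N_r\ge a$, so

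$$(C_r-a)_+\le(1-p)(C_{r-1}-a)_++p(2G_r+2N_r-a).$$

Summing gives (10) with $(C_0-a)_+$ in place of $\mathcal C_0$, and $(C_0-a)_+$ is at most the quantity in [1].

## Appendix B: Proof of Theorem 2

Here $\phi'(w)=\frac L4(3w+|w|)$, and the gradient noises are independent and uniform on $\{\pm\sigma\}$.

The failure of (5) can already be seen at $\tau=R=2$. The first local iterate is $\pm\eta_\ell\sigma$, so $\mathbb Ew^{(1)}=-\eta_gL\eta_\ell^2\sigma/4$. Hence $\Delta_2\ge\frac12\phi(\mathbb Ew^{(1)})$, a positive number independent of $S$. The right side of (5), however, tends to zero as $S\to\infty$.

For the general statement, fix a user $k$ and write $y_t^{(r)}=w_{k,t}^{(r)}$. By (1),

$$y_t^{(r)}=w^{(r-1)}-t\eta_\ell z_k^{(r)}-\eta_\ell X_t^{(r)}-\eta_\ell\sum_{s=0}^{t-1}\phi'(y_s^{(r)}),\tag{12}$$

where $z_k^{(r)}=c^{(r-1)}-c_k^{(r-1)}$ and $X_t^{(r)}$ is the sum of this user's first $t$ noises in round $r$. The users are exchangeable, so $\mathbb Ez_k^{(r)}=0$.

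Let $Y$ and $M$ be the averages of $\mathbb Ey_t^{(r)}$ and $\mathbb E|y_t^{(r)}|$ over $1\le r\le R$ and $0\le t<\tau$. Since $|\phi'(w)|\le L|w|$, the last term of (12) has average expected absolute value at most $\tau\eta_\ell LM\le M/81$.

*Lower bound on $M$.* The variable $X=X_t^{(r)}$ is symmetric and independent of $b=w^{(r-1)}-t\eta_\ell z_k^{(r)}$. Hence $\mathbb E|b-\eta_\ell X|\ge\eta_\ell\mathbb E|X|$. From $\mathbb EX^2=t\sigma^2$ and $\mathbb EX^4\le3t^2\sigma^4$, Hölder's inequality gives $\mathbb E|X|\ge\sigma\sqrt{t/3}$.

Since $\sqrt t\ge t/\sqrt{\tau-1}$, the average of $\sqrt t$ is at least $\sqrt{\tau-1}/2\ge\sqrt{\tau/8}$. So (12) yields $\frac{82}{81}M\ge\eta_\ell\sigma\sqrt{\tau/24}$, and therefore

$$M\ge\eta_\ell\sigma\sqrt\tau/5 .$$

*Bias of the average.* Summing the expected server updates gives

$$\mathbb Ew^{(R)}=-\frac{\eta RL}4(3Y+M).$$

By (11), $\mathbb E|w^{(R)}|^2=O(R)$. Thus $Y=-M/3+o(1)$ as $R\to\infty$. Put $\bar w=\frac1R\sum_rw^{(r-1)}$. Averaging the expectation of (12) gives, for all large $R$,

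$$\mathbb E\bar w\le Y+\frac M{81}=-\frac{26}{81}M+o(1)\le-\frac{\eta_\ell\sigma\sqrt\tau}{16},$$

because $26/405>1/16$. Finally, by Jensen's inequality,

$$\Delta_R\ge\phi(\mathbb E\bar w)\ge\frac{L\eta_\ell^2\sigma^2\tau}{1024}=\frac{L\eta^2\sigma^2}{1024\,\tau\eta_g^2}.\qquad∎$$
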